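\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\vt}{{\boldsymbol{\vartheta}}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\one}{\boldsymbol{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Sharp Limits to the Exponential Consistency of Minimum Density Power Divergence Estimators in Logistic Random-Intercept Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known exponential tail bound for M-estimators in generalized linear mixed models, with $n$ clusters of size $m$, has an exponent proportional to $n/m$ and rests on assumptions that have not been verified for binary responses. We determine how far such bounds can go for the minimum density power divergence estimator in the logistic model with a normal random intercept of variance $\eta_0$. Suppose that the covariates are bounded and nondegenerate, and that the estimator is computed over a compact set of coefficients and positive variances. For every fixed tuning parameter $\alpha\in(0,1]$, matching upper and lower bounds show that the error exponent per cluster is $\exp\{-(1+o(1))\log^2m/(2\eta_0)\}$. Thus no polynomial number of clusters gives consistency as $m\to\infty$, even for uncontaminated data. If $\alpha$ varies with $m$, an exponent of inverse polynomial order is available exactly when $\alpha m\le\exp\{O(\sqrt{\log m})\}$. Removing the parameter constraints does not help: for fixed $\alpha$ and a model with an intercept, the estimated coefficient vector then diverges when $n$ grows but stays below the threshold. For an intercept-only model with a small nonzero intercept, we find the error exponent with its exact constant.
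\end{abstract}

\textbf{Keywords:} Exponential consistency, Logistic mixed models, Lower bounds, Minimum density power divergence estimator, Large clusters.

\section{Introduction}

Generalized linear mixed models (GLMMs) are usually fitted by maximum likelihood, and the sensitivity of the maximum likelihood estimator (MLE) to outliers has led to many robust alternatives. A prominent one is the minimum density power divergence estimator (MDPDE) of \citet{basu}, which \citet{gb} extended to non-homogeneous data and \citet{saraceno} to linear mixed models. \citet{btg} defined it for GLMMs. Building on \citet{fansong}, they also proved an exponential tail bound for M-estimators based on $n$ clusters of size $m$. In that bound $m$ may vary, and the leading exponent is $n/m$ times constants taken from their assumptions. They did not verify these assumptions for the logistic mixed model, but concluded from simulations with $m=6$ that the MLE and the MDPDE converge at similar rates for all the tuning parameters $\alpha$ considered.

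Likelihood asymptotics for growing clusters are now well developed; see \citet{maestrini} and \citet{gao}. In contrast, the theory of \citet{saraceno}, and that of the hierarchical $\gamma$-divergence estimator of \citet{sugasawa}, concern linear models with bounded clusters. The closest result to ours is in \citet{saraceno}. They computed the asymptotic variance factor $(1+\alpha)^{m+2}/(1+2\alpha)^{m/2+1}$ for balanced linear models, and derived the choices $\alpha=1/(m+1)$ and $\alpha=2/m$ from sensitivity measures. More recently, \citet{gab} applied the divergence to low-dimensional components, mainly because the full version is hard to compute. We know of no earlier lower bound on the tail probability of the MDPDE in the logistic mixed model.

In this paper, we find the dependence of the error exponent on $m$ and $\alpha$ in the logistic random-intercept model with bounded, nondegenerate covariates. Over a compact parameter set and for fixed $\alpha\in(0,1]$, the critical number of clusters is
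\[
n=\exp\Big\{(1+o(1))\frac{\log^2m}{2\eta_0}\Big\},
\]
where $\eta_0$ is the random-effect variance. Above this threshold the MDPDE satisfies an exponential tail bound. Below it, with probability tending to one, the estimating equations have no root in the parameter set. We then show that the failure reaches the regression coefficients, with or without parameter constraints, and we compute the exact exponent in an intercept-only example.

The reason is that the MDPDE weights each cluster by a power of the probability of its response vector. The most probable individual vectors consist almost entirely of zeros or of ones, and these arise from extreme random effects. The estimator therefore relies on the most outlying clusters, and it fails until the sample contains clusters that are outlying enough.

\section{The MDPDE for the logistic random-intercept model}

Let $(\y_i,\X_i)$, $i=1,\dots,n$, be independent copies of $(\y,\X)$, where $\y\in\{0,1\}^m$ and $\X$ has rows $\x_1^T,\dots,\x_m^T$ of fixed dimension $p$. The random intercept $u\sim\mathcal N(0,\eta)$ has density $\phi_\eta$ and is independent of $\X$. Write $\vt=(\bb,\eta)$, $a_j=\x_j^T\bb$ and $F(t)=e^t/(1+e^t)$. Given $\X$, the model is
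\begin{equation}\label{eq:model}
f_\vt(\y\mid u)=\prod_{j=1}^mF(a_j+u)^{y_j}F(-a_j-u)^{1-y_j},\qquad
f_\vt(\y)=\int f_\vt(\y\mid u)\phi_\eta(u)\,du .
\end{equation}
The value $\eta=0$ means $u=0$. The data follow \eqref{eq:model} at a fixed $\vt_0=(\bb_0,\eta_0)$ with $\eta_0>0$, and we write $f_0=f_{\vt_0}$. For $0<\alpha\le1$, the MDPDE minimizes the empirical average $H_n(\vt)=\Pn\rho_\vt$ of the loss
\begin{equation}\label{eq:loss}
\rho_\vt(\y,\X)=I_\vt-\Big(1+\frac1\alpha\Big)f_\vt(\y)^\alpha,\qquad I_\vt=\sum_{\y'\in\{0,1\}^m}f_\vt(\y')^{1+\alpha}.
\end{equation}
For $\alpha=0$ we take $\rho_\vt=-\log f_\vt(\y)$, which gives the MLE. This is the definition in Section 2 of \citet{btg}. The formulas displayed in their Section 4.2 interchange the product and the integral in \eqref{eq:model}; that gives a different loss, which we do not study.

Given $\X$, the expected excess loss is $\sum_{\y}d(f_0(\y),f_\vt(\y))$, where
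\[
d(a,b)=b^{1+\alpha}-(1+1/\alpha)ab^\alpha+a^{1+\alpha}/\alpha,
\]
and $d(a,b)=a\log(a/b)-a+b$ if $\alpha=0$. This is the Bregman divergence of a function with second derivative $(1+\alpha)t^{\alpha-1}$, so
\begin{equation}\label{eq:breg}
d(a,b)\ge\tfrac12\max(a,b)^{\alpha-1}(a-b)^2 .
\end{equation}
We put $S(\y)=\sum_jy_j$ and $k(\y)=\min\{S(\y),m-S(\y)\}$, and denote the two constant response vectors by $\zero$ and $\one$. ``Symmetry'' refers to the identity $f_{(\bb,\eta)}(\one-\y)=f_{(-\bb,\eta)}(\y)$.

\section{Main Results: The Error Exponent and the Critical Number of Clusters}

We use the following assumptions.
\begin{itemize}
\item[\textit{A.1}] The true value $\vt_0$ is an interior point of $\Theta=\{\|\bb\|\le B\}\times[\eta_-,\eta_+]$, where $0<\eta_-<\eta_+<\infty$.
\item[\textit{A.2}] There are constants $R_0,\kappa>0$ such that $\|\x_j\|\le R_0$ for all $j$, and the smallest eigenvalue of $m^{-1}\E\X^T\X$ is at least $\kappa$.
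\end{itemize}
Apart from A.2, the law of $\X$ is arbitrary and may depend on $m$. No convexity is assumed. Let $\widehat\vt=(\widehat\bb,\widehat\eta)$ be any measurable minimizer of $H_n$ over $\Theta$, and put $R=BR_0$, so that $|a_j|\le R$. Define
\[
L=\log m,\qquad T=\log\max(\alpha m,1),\qquad \Delta=L+T\log L,\qquad \pi_\eta=e^{-T^2/(2\eta)},\qquad\pi_0=\pi_{\eta_0}.
\]
The positive constants $c$ and $C$ may change from line to line. They may depend on $\Theta$, $\vt_0$, $p$, $R_0$, $\kappa$ and $\epsilon$, but never on $m$ or $n$. They depend on $\alpha$ only where $\alpha$ is declared fixed.

\begin{theorem}[Two-sided tail bound]\label{thm:main}
Suppose that A.1--A.2 hold and $0<\epsilon<\eta_0-\eta_-$. There are constants $C$, $m_0$ and $M_0$ such that, for all $m\ge m_0$, $n\ge1$ and $\alpha\in[0,1]$,
\begin{equation}\label{eq:upper}
\Pr(\|\widehat\vt-\vt_0\|\ge\epsilon)\le2\exp\big(-n\pi_0e^{-C\Delta}\big).
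\end{equation}
If also $\alpha m\ge M_0$, then
\begin{equation}\label{eq:lower}
\Pr(\|\widehat\vt-\vt_0\|\ge\epsilon)\ge\Pr(\partial_\eta H_n>0\text{ throughout }\Theta)\ge\exp\big(-n\pi_0e^{CT\log T}\big).
\end{equation}
\end{theorem}

Since $T\log T\le\Delta$, both exponents equal $n\pi_0e^{O(\Delta)}$. On the event in \eqref{eq:lower}, we have $\widehat\eta=\eta_-$ and the estimating equations have no root in $\Theta$. The lower bound therefore cannot be avoided by choosing another root.

The proof uses two lemmas, which are proved in the appendices.

\begin{lemma}\label{lem:basic}
The following hold for large $m$, uniformly in $\vt\in\Theta$ and in $\X$ with $\max_j\|\x_j\|\le R_0$. Probabilities are computed under $\vt$, given $\X$.
\begin{itemize}
\item[(i)] $f_\vt(\y\mid u)\le e^{-ck(\y)}$ for every $u$, and hence $f_\vt(\y)\le e^{-ck(\y)}$.
\item[(ii)] For $K>0$, $\Pr\{k(\y)\le K\}\le2\exp\{-(\log(m/K)-C)_+^2/(2\eta)\}+2e^{-K}$.
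\item[(iii)] The mode $u_*$ of $u$ given $\y$ solves $u_*/\eta=S(\y)-\sum_jF(a_j+u_*)$, and $\E[(u-u_*)^2\mid\y]\le\eta$. If $k(\y)\ge1$, then $|u_*|\le R+\log(m/k(\y))$.
\item[(iv)] $f_\vt(\zero)\ge c\Pr(u\le-L)\ge e^{-CL^2}$, and $f_\vt(\y)\le(L^6/m)^{S(\y)}f_\vt(\zero)$ whenever $S(\y)\le L^3$. For fixed $\alpha>0$,
\[
\sum_{\y\ne\zero,\one}f_\vt(\y)^{1+\alpha}\le m^{-\alpha+o(1)}\max\{f_\vt(\zero),f_\vt(\one)\}^{1+\alpha}.
\]
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:ident}
Fix $\epsilon'>0$, and let $f^{(l)}_\vt$ be the law of $(y_1,\dots,y_l)$ given $\X$, where $2\le l\le m$ and $\max_j\|\x_j\|\le R_0$. For large $m$, if $\vt\in\Theta$ and $|\x_1^T(\bb-\bb_0)|+|\eta-\eta_0|\ge\epsilon'$, then some $\z\in\{0,1\}^l$ with at most two ones satisfies $|\log f^{(l)}_\vt(\z)-\log f^{(l)}_0(\z)|>m^{-16}$.
\end{lemma}

\noindent\textit{Proof of Theorem \ref{thm:main}:}
Write $a\lesssim b$ for $a\le e^{C\Delta}b$. This notation absorbs powers of $m$. For $\vt\in\Theta$, put
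\[
g_\vt=\rho_\vt-\rho_{\vt_0},\qquad \bar f=\max(f_\vt,f_0),\qquad \bar\pi=\max(\pi_\eta,\pi_0).
\]
Since $T\le L$, we have $\bar\pi^2e^{-C\Delta}\ge e^{-C'L^2}$, so terms of size $e^{-cL^3}$ are negligible in Steps 1--3.

\medskip\noindent\textit{Step 1: The size of the excess loss.}
Let $K=L^3me^{-T}\ge L^3$. Lemma \ref{lem:basic}(ii) gives
\begin{equation}\label{eq:mass}
\sum_{k(\y)\le K}\bar f(\y)\lesssim\bar\pi .
\end{equation}
If $k(\y)>K$, then $T>0$ and $\alpha K=L^3$, so $\bar f(\y)^\alpha\le e^{-cL^3}$ by Lemma \ref{lem:basic}(i). Hence $\max_{\y}\bar f^\alpha\lesssim\bar\pi^\alpha$ and $\sum_{\y}\bar f^{1+\alpha}\lesssim\bar\pi^{1+\alpha}$.

The heat equation for $\phi_\eta$ gives
\begin{equation}\label{eq:heat}
\partial_\eta f_\vt(\y)=\frac12\int\partial_u^2f_\vt(\y\mid u)\,\phi_\eta(u)\,du .
\end{equation}
As $|\partial_u^2f_\vt(\y\mid u)|+\|\nabla_{\bb}f_\vt(\y\mid u)\|\le Cm^2f_\vt(\y\mid u)$, both $\log f_\vt$ and $\rho_\vt$ are $Cm^2$-Lipschitz on $\Theta$. Also $|f_\vt^\alpha-f_0^\alpha|/\alpha\le\bar f^\alpha|\log(f_\vt/f_0)|$. Thus $|g_\vt|\le\sum\bar f^{1+\alpha}+Cm^2\bar f(\y)^\alpha$, including when $\alpha=0$, and
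\begin{equation}\label{eq:size}
\sup|g_\vt|\lesssim\bar\pi^\alpha,\qquad\E|g_\vt|\lesssim\bar\pi^{1+\alpha}.
\end{equation}

\medskip\noindent\textit{Step 2: Separation.}
We show that
\begin{equation}\label{eq:sep}
\E g_\vt\gtrsim\bar\pi^{1+\alpha}\qquad\text{if }\|\vt-\vt_0\|\ge\epsilon .
\end{equation}
In the spirit of the subset argument of \citet{jiang}, we identify the parameter from part of the responses. For a unit vector $\boldsymbol\xi$, A.2 gives $\Pr(m^{-1}\|\X\boldsymbol\xi\|^2\ge\kappa/2)\ge\kappa/(2R_0^2)$. So, with probability at least $c$, some row satisfies $|\x_j^T(\bb-\bb_0)|+|\eta-\eta_0|\ge c\epsilon$. Since $\E[g_\vt\mid\X]\ge0$ always, it suffices to fix such an $\X$. Relabel its rows so that $j=1$.

Take $l=\min(m,\lceil L^3e^T\rceil)$ and the pattern $\z$ from Lemma \ref{lem:ident}. For $u\in[-\log l-1,-\log l]$, the conditional probability of $\z$ is at least $cl^{-2}$. As $\log l\le T+3\log L+1$, we get $f_\vt^{(l)}(\z)\gtrsim\pi_\eta$ and $f_0^{(l)}(\z)\gtrsim\pi_0$. Therefore
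\begin{equation}\label{eq:pattern}
|f_\vt^{(l)}(\z)-f_0^{(l)}(\z)|\gtrsim\bar\pi .
\end{equation}

Let $K_0=2+me^{-T}$ and $\mathcal A=\{\y:S(\y)\le K_0\}$. We claim that, under either parameter, the probability that $\y$ begins with $\z$ and lies outside $\mathcal A$ is at most $e^{-cL^3}$. If $l=m$, this event is empty. Otherwise $K_0>L^3$ and $lK_0/m\ge L^3$. Given $u$, all success probabilities are within a factor $e^R$ of $F(u)$. If $e^RmF(u)\le K_0/2$, then $S(\y)$ has mean at most $K_0/2$. If not, the first $l$ responses have at least $cL^3$ expected ones. In both cases the claim follows from Chernoff's inequality.

By \eqref{eq:pattern}, it follows that $\sum_{\mathcal A}|f_\vt-f_0|\gtrsim\bar\pi$. On the other hand, the Cauchy--Schwarz inequality, \eqref{eq:breg} and H\"older's inequality give
\[
\Big(\sum_{\mathcal A}|f_\vt-f_0|\Big)^2\le2\E[g_\vt\mid\X]\sum_{\mathcal A}\bar f^{1-\alpha}\le2\E[g_\vt\mid\X]\,|\mathcal A|^\alpha\Big(\sum_{\mathcal A}\bar f\Big)^{1-\alpha}.
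\]
Here $|\mathcal A|^\alpha\le(m+1)^{\alpha K_0}\le(m+1)^3$, and $\sum_{\mathcal A}\bar f\lesssim\bar\pi$ by \eqref{eq:mass}, because $K_0\le K$. This proves \eqref{eq:sep}.

\medskip\noindent\textit{Step 3: The upper bound.}
For $\|\vt-\vt_0\|\ge\epsilon$, Bernstein's inequality with \eqref{eq:size} and \eqref{eq:sep} yields
\[
\Pr\big(\Pn g_\vt\le\tfrac12\E g_\vt\big)\le\exp\Big\{-\frac{cn(\E g_\vt)^2}{\sup|g_\vt|\;\E|g_\vt|}\Big\}\le\exp(-n\pi_0e^{-C\Delta}).
\]
On this part of $\Theta$ we have $\E g_\vt\ge e^{-CL^2}$, and $g_\vt$ is $Cm^2$-Lipschitz. Hence there is a net of at most $e^{CL^2}$ points such that, if $\Pn g_\vt>\frac12\E g_\vt$ on the net, then $\Pn g_\vt>0$ on the whole part. Since $\Pn g_{\widehat\vt}\le0$, the error probability is at most $\min(1,e^{a-t})$, with $a=CL^2$ and $t=n\pi_0e^{-C\Delta}$. This is at most $2\exp(-t\log2/a)$, which proves \eqref{eq:upper}.

\medskip\noindent\textit{Step 4: The lower bound.}
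Now let $\alpha m=e^T\ge M_0$ with $M_0$ large. Differentiating $\phi_\eta$ gives
\[
\partial_\eta\log f_\vt(\y)=\frac{\E_\vt[u^2-\eta\mid\y]}{2\eta^2},\qquad
\partial_\eta I_\vt=\frac{1+\alpha}{2\eta^2}\,\E_\vt\big[(u^2-\eta)f_\vt(\y)^\alpha\big],
\]
where the expectations are conditional on $\X$. If $u^2\le\eta$, then $k(\y)\ge cm$ except with conditional probability $2e^{-cm}$. By Lemma \ref{lem:basic}(i), the negative part of the last expectation is thus at most $C\exp(-ce^T)$.

For the positive part, let $U=\{u\le-2T\}$, on which $u^2-\eta\ge1$. Let $f_U$ be the law of $\y$ given $U$, so that $f_\vt\ge\Pr(U)f_U$. Under $f_U$ each response has success probability at most $e^{R-2T}$. By subadditivity, the entropy of $f_U$ is at most $me^{-T}=1/\alpha$. Jensen's inequality now gives $\sum f_U^{1+\alpha}\ge e^{-1}$, so the positive part is at least $\Pr(U)^2/e\ge e^{-CT^2}$. Therefore
\begin{equation}\label{eq:drift}
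\partial_\eta I_\vt\ge e^{-CT^2}\qquad\text{for all }\vt\in\Theta\text{ and all }\X .
\end{equation}
If $k(\y)>T^3/\alpha$, then $\log(m/k(\y))\le T$, and Lemma \ref{lem:basic}(i) and (iii) give
\begin{equation}\label{eq:data}
f_\vt(\y)^\alpha\,\E_\vt[1+u^2\mid\y]\le e^{-cT^3}.
\end{equation}
Since $\partial_\eta\rho_\vt=\partial_\eta I_\vt-(1+\alpha)f_\vt^\alpha\,\partial_\eta\log f_\vt$, we conclude that $\partial_\eta H_n>0$ throughout $\Theta$ on the event
\[
\mathcal E=\{k(\y_i)>T^3/\alpha\text{ for all }i\}.
\]
By Lemma \ref{lem:basic}(ii), $r_m:=\Pr\{k(\y)\le T^3/\alpha\}\le\pi_0e^{CT\log T}\le1/2$. Hence $\Pr(\mathcal E)=(1-r_m)^n\ge e^{-2nr_m}$, which proves \eqref{eq:lower}. \hfill$\square$

\begin{corollary}\label{cor}
Under the conditions of Theorem \ref{thm:main}, let $m\to\infty$ and $\alpha=\alpha_m\in[0,1]$.
\begin{itemize}
\item[(a)] Suppose that $T/\sqrt L\to\infty$, as holds for fixed $\alpha>0$. If $\liminf(\log n)/T^2>1/(2\eta_0)$, then $\widehat\vt$ is consistent. If $\limsup(\log n)/T^2<1/(2\eta_0)$, then $\Pr(\widehat\eta=\eta_-)\to1$.
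\item[(b)] A bound $\Pr(\|\widehat\vt-\vt_0\|\ge\epsilon)\le2\exp(-n/m^D)$ holds for some constant $D$, all large $m$ and all $n$ if and only if $\alpha m\le\exp\{O(\sqrt{\log m})\}$.
\item[(c)] Such a bound with right-hand side $2e^{-cn}$ requires $\alpha=O(1/m)$.
\end{itemize}
\end{corollary}
\textit{Proof:} In (a), we have $\Delta=o(T^2)$, so both claims follow from Theorem \ref{thm:main}. If $T=O(\sqrt L)$, then $T^2+\Delta=O(L)$, and \eqref{eq:upper} gives the bound in (b). Conversely, letting $n\to\infty$ in \eqref{eq:lower} shows that any valid exponent per cluster is at most $\pi_0e^{CT\log T}$ when $\alpha m\ge M_0$. This forces $T^2=O(L)$ in (b) and $T=O(1)$ in (c). \hfill$\square$

\bigskip
The lower bound so far concerns the variance, which \citet{btg} treat as a nuisance parameter, and it involves the boundary of $\Theta$. The next theorem shows that the regression coefficients fail when no constraint is imposed.

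\begin{theorem}[Divergence of the regression coefficients]\label{thm:div}
Suppose that A.2 holds, that the first column of $\X$ is $\one$, and that $\alpha\in(0,1]$ is fixed. Let $m,n\to\infty$ with $\limsup(\log n)/L^2<1/(2\eta_0)$. Then, for every $B<\infty$,
\[
\Pr\Big\{\inf_{\|\bb\|\le B,\ \eta\ge0}H_n(\vt)>\inf_{\bb\in\mathbb R^p,\ \eta\ge0}H_n(\vt)\Big\}\to1 .
\]
In particular, with probability tending to one, every unconstrained minimizer has $\|\bb\|>B$.
\end{theorem}
\textit{Proof:}
Put $k=\min_ik(\y_i)$ and $h=\log(m/k)$. As $\Pr(\mathcal E)\to1$, we may assume $k\ge cL^3$, so that $\log n=o(k)$. For each $\delta>0$, $\Pr\{k(\y)\le\delta m\}$ is bounded away from zero. Hence $h\to\infty$ in probability, and we may assume that $h$ tends to infinity.

\medskip\noindent\textit{Step 1: A fit to the most extreme cluster.}
By symmetry, suppose that some cluster has exactly $k$ ones. Let $r=\alpha he^{-h}$, and let $\vt'$ have intercept $\log r$, all other coefficients zero, and $\eta=0$. Then
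\[
f_{\vt'}(\y)=r^{S(\y)}(1+r)^{-m},\qquad I_{\vt'}=(1+r^{1+\alpha})^m(1+r)^{-(1+\alpha)m}.
\]
We have $m\log(1+r)=\alpha kh+o(k)$ and $mr^{1+\alpha}=o(k)$. Keeping only the extreme cluster in $\Pn$, we obtain
\[
\log I_{\vt'}=-\alpha(1+\alpha)kh+o(k),\qquad
\log\Pn f_{\vt'}^\alpha\ge-\alpha(1+\alpha)kh+\alpha k\log(\alpha h)-o(k).
\]
Thus $\Pn f_{\vt'}^\alpha\ge I_{\vt'}$, and
\begin{equation}\label{eq:comp}
-H_n(\vt')\ge\exp\{-\alpha(1+\alpha)kh+\alpha k\log(\alpha h)-o(k)\}.
\end{equation}

\medskip\noindent\textit{Step 2: Bounded coefficients do worse.}
Let $\|\bb\|\le B$, $\eta\ge0$ and $H_n(\vt)<0$, and put $f_*=\max_if_\vt(\y_i)$. We claim that
\begin{equation}\label{eq:fstar}
\log f_*\le-(1+\alpha)kh+Ck,
\end{equation}
with $C$ independent of $\vt$. Since $-H_n(\vt)\le(1+1/\alpha)f_*^\alpha$, this and \eqref{eq:comp} prove the theorem.

We may assume $f_*\ge e^{-3kh}$. Let $\y$ be the cluster attaining $f_*$, and put $k'=k(\y)$. Lemma \ref{lem:basic}(i) gives $k\le k'\le Ckh=o(m)$. By symmetry, suppose that $S(\y)=k'$. Write $t=e^{u-R}$ and $G(u)=(1+t)^{-m/2}$. Bernoulli's inequality gives $t^{k'}G(u)\le(2k'/m)^{k'}$. Therefore
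\[
f_\vt(\y\mid u)\le(e^{2R}t)^{k'}G(u)^2\le(2e^{2R}k'/m)^{k'}G(u)\le e^{-kh+Ck}G(u),
\]
where the last step uses that $(2e^{2R}x/m)^x$ decreases on $[k,k']$. It follows that $\E_\vt G(u)\ge f_*e^{kh-Ck}\ge e^{-3kh}$.

The region $u>-h/2$ contributes at most $\exp(-cke^{h/2})$ to this expectation, and the region $u^2>8\eta kh$ contributes at most $2e^{-4kh}$. So $\eta>0$, and the remaining region $\mathcal U$ contributes at least half. On $\mathcal U$ we have $|u|/\eta\le16k$ and $t\le1$. With $D=2R+\log3$, every cluster and every $u\in\mathcal U$ therefore satisfy
\[
f_\vt(\zero\mid u-D)\ge(1+t/3)^{-m}\ge G(u),\qquad \phi_\eta(u-D)\ge e^{-32Dk}\phi_\eta(u).
\]
Integrating over $\mathcal U$ gives $f_\vt(\zero)\ge f_*e^{kh-Ck}$ for every cluster. Now $H_n(\vt)<0$ implies
\[
(f_*e^{kh-Ck})^{1+\alpha}\le\Pn I_\vt\le(1+1/\alpha)f_*^\alpha,
\]
which gives \eqref{eq:fstar}. \hfill$\square$

\section{Illustrations}

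We first show that the exponent in Theorem \ref{thm:main} is sharp for $\widehat\bb$ alone in two common types of design. We then compute an exact constant.

\subsection{Cluster-level and within-cluster covariates}

\begin{itemize}
\item[\textit{B.1}] All covariates are constant within a cluster, so that $\x_j=\vv$ for every $j$.
\item[\textit{B.2}] We have $\x_j=(\vv,\w_j)$, where $\vv$ may be absent and $\w_j$ has dimension at least one. With probability at least $1-e^{-L^3}$, $\|m^{-1}\sum_j\w_j\|\le1/L$ and the smallest eigenvalue of $m^{-1}\sum_j\w_j\w_j^T$ is at least $\kappa$.
\end{itemize}
For large $m$ and a suitable $\kappa$, B.2 covers an intercept together with bounded i.i.d.\ covariates that have mean zero and a nonsingular covariance matrix.

\begin{theorem}\label{thm:beta}
Suppose that A.1--A.2 hold. For all large $m$ and all $n$:
\begin{itemize}
\item[(a)] Under B.1, if $\alpha\in(0,1]$ and $\alpha m$ exceeds a sufficiently large constant, then
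\[
\Pr(\|\widehat\bb\|\le e^{-cT^3})\ge(1-Ce^{-cn})\exp(-n\pi_0e^{CT\log T}).
\]
\item[(b)] Under B.2, for fixed $\alpha\in(0,1]$ and $\epsilon>0$,
\[
\Pr(\|\widehat\bb\|>B-\epsilon)\ge\exp(-n\pi_0e^{CT\log T}).
\]
\end{itemize}
\end{theorem}

Thus, for fixed $\alpha$ and $n\to\infty$ below the threshold, $\widehat\bb$ tends to zero under B.1 and to the boundary of the parameter set under B.2, whatever the value of $\bb_0$.

\medskip\noindent\textit{Proof:}
(a) The loss depends on $\bb$ through $s=\vv^T\bb$, and $I_\vt$ is even in $s$ by symmetry. By \eqref{eq:heat} and \eqref{eq:drift},
\[
\partial_s^2I_\vt\ge(1+\alpha)\sum_{\y}f_\vt^\alpha\,\partial_s^2f_\vt=2\,\partial_\eta I_\vt\ge e^{-CT^2}.
\]
Also $\partial_s\log f_\vt(\y)=\E_\vt[u\mid\y]/\eta$. On $\mathcal E$, \eqref{eq:data} therefore gives $s\,\partial_s\rho_\vt\ge e^{-CT^2}s^2-e^{-cT^3}|s|$ for every cluster. Shrinking $\widehat\bb$ towards zero cannot lower $H_n$, so $\Pn[s\,\partial_s\rho_\vt]\le0$ at $\widehat\vt$. By the Cauchy--Schwarz inequality, $\Pn(\vv^T\widehat\bb)^2\le e^{-cT^3}$.

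Given $\mathcal E$, the clusters remain i.i.d., and the second moment matrix of $\vv$ has smallest eigenvalue at least $\kappa-R_0^2r_m\ge\kappa/2$. By Hoeffding's inequality, that of $\Pn\vv\vv^T$ is at least $\kappa/4$ with conditional probability at least $1-Ce^{-cn}$. This proves (a).

(b) Suppose that $\mathcal E$ occurs and every cluster satisfies the two inequalities in B.2. This has probability at least $(1-r_m-e^{-L^3})^n$, which is of the required size. By \eqref{eq:data} and Lemma \ref{lem:basic}(iv), uniformly over $\Theta$ and over the clusters,
\begin{equation}\label{eq:ends}
\rho_\vt=(1+o(1))\{f_\vt(\zero)^{1+\alpha}+f_\vt(\one)^{1+\alpha}\}.
\end{equation}
Let $\|\bb\|\le B-\epsilon$. Write its $\w$-component as $t\boldsymbol\xi$, with $t\ge0$ and $\|\boldsymbol\xi\|=1$. Replacing $t$ by $t+\epsilon$ gives a point $\vt'\in\Theta$. For $u\le0$, the function $\Psi(t)=-\log f_\vt(\zero\mid u)$ satisfies $\Psi'(0)\ge-Cme^u/L$, and $\Psi''\ge cme^u$ on $[0,t+\epsilon]$. Hence $\Psi(t+\epsilon)-\Psi(t)\ge cme^u$. For a constant $D$, splitting the integral over $u$ at $D-L$ and at $0$ gives
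\[
f_{\vt'}(\zero)\le\Pr(u\le D-L)+\exp(-ce^D)f_\vt(\zero)+e^{-cm}.
\]
As $f_\vt(\zero)\ge\exp(-e^{R+D+1})\Pr(u\le D+1-L)$, the first and last terms are $o(f_\vt(\zero))$. Taking $D$ large gives $f_{\vt'}(\zero)\le f_\vt(\zero)/2$, and the same holds for $\one$ by symmetry. By \eqref{eq:ends}, $H_n(\vt')<H_n(\vt)$, so $\vt$ is not a minimizer. \hfill$\square$

\subsection{The exact exponent in the intercept-only model}

Let $p=1$ and $\X=\one$, and minimize $H_n$ over all of $\mathbb R\times[0,\infty)$. Let $\mathcal F_\epsilon$ be the event that no minimizer exists or that some minimizer has $|\beta-\beta_0|>\epsilon$. Put $\omega_m=\min\{f_0(\zero),f_0(\one)\}$.

\begin{theorem}[Exact exponent]\label{thm:exact}
Fix $\alpha\in(0,1]$ and put $\beta^*=\alpha\eta_0/(2+2\alpha)$. Suppose that $0<|\beta_0|<\beta^*$ and $0<\epsilon<\beta^*-|\beta_0|$. If $m\to\infty$ and $\liminf n\omega_m>0$, then
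\[
\Pr(\mathcal F_\epsilon)=\exp\{-(1+o(1))\,n\omega_m\}.
\]
\end{theorem}

In this range the exponent depends on neither $\epsilon$ nor $\alpha$. It is the exponent of the event that the rarer constant response never occurs in the sample. To indicate the scale, take the value $\eta_0=0.56$ used by \citet{btg} and $\beta_0$ near zero. A Laplace approximation then gives $\omega_m\approx10^{-6}$ for $m=100$ and $\omega_m\approx10^{-13}$ for $m=1000$.

\medskip\noindent\textit{Proof:}
By symmetry, take $\beta_0<0$, and put $\gamma=2|\beta_0|/\eta_0$. Then $0<(1+\alpha)\gamma<\alpha$. Let $q_\vt(s)=\Pr_\vt\{S(\y)=s\}$ and $q_s=q_{\vt_0}(s)$, and let $\widehat q_s$ be the empirical frequency. Up to a term free of $\vt$, $H_n$ equals
\[
\mathcal D(\vt)=\sum_{s=0}^m\binom ms^{-\alpha}d(\widehat q_s,q_\vt(s)).
\]

\medskip\noindent\textit{Step 1: The two extreme cells.}
Uniformly on compact subsets of $\mathbb R\times(0,\infty)$,
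\begin{equation}\label{eq:cells}
\log q_\vt(0)\sim-\frac{L^2}{2\eta},\qquad\partial_\beta\log q_\vt(0)\sim-\frac L\eta,\qquad\frac{q_\vt(m)}{q_\vt(0)}=m^{2\beta/\eta+o(1)}.
\end{equation}
The first relation follows from Lemma \ref{lem:basic}(iv) and from Lemma \ref{lem:basic}(ii) with $K=L^3$. For the second, the derivative is $\E_\vt[u\mid\y=\zero]/\eta$. By Lemma \ref{lem:basic}(iii), this conditional mean is within $\sqrt\eta$ of the root $u_*=-L+O(\log L)$ of $-u_*/\eta=mF(\beta+u_*)$. The third relation follows from the second by symmetry. In particular, $\omega_m=q_m=q_0m^{-\gamma+o(1)}$.

Next, $q_\vt(0)=\Pr(\beta+u<W)$, where $W$ is the minimum of $m$ independent standard logistic variables. So $q_\vt(0)$ decreases in $\beta$ and $q_\vt(m)$ increases in $\beta$. For bounded $\beta$, both increase in $\eta\ge0$ up to an additive error $e^{-cm}$. Indeed, $\Pr(\beta+u<W\mid W)$ increases in $\eta$ when $W<\beta$, and $\Pr(W\ge\beta)\le e^{-cm}$.

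\medskip\noindent\textit{Step 2: The other cells.}
Put $N=nq_m$ and $k_s=\min(s,m-s)$, and fix a sufficiently small $\delta>0$. Lemma \ref{lem:basic}(iv) gives $q_s\le q_0L^{6k_s}$; for $k_s>L^3$ this is trivial, as the right side exceeds one. Let $\mathcal G$ be the event that
\[
m^{-\delta}\le\widehat q_0/q_0\le m^\delta\qquad\text{and}\qquad\widehat q_s\le q_0m^{\delta k_s}\quad(0<s<m).
\]
Chernoff's inequality gives $\Pr(\mathcal G^c)\le(m+1)e^{-nq_0/2}=o(e^{-2N})$. On $\mathcal G$, the bound $\binom ms\ge(m/k_s)^{k_s}$ yields
\[
\sum_{0<s<m}\binom ms^{-\alpha}\widehat q_s^{\,1+\alpha}\le2q_0^{1+\alpha}\sum_{1\le k\le L^3}\Big(\frac{L^3}m\Big)^{\alpha k}m^{2\delta k}+2^{-\alpha L^3}\le\widehat q_0^{\,1+\alpha}m^{-\alpha+4\delta+o(1)}.
\]
We combine this with Lemma \ref{lem:basic}(iv) and $d(a,b)\le b^{1+\alpha}+a^{1+\alpha}/\alpha$. On $\mathcal G$, for $\vt'$ in a fixed compact subset of $(-\infty,0]\times(0,\infty)$,
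\begin{equation}\label{eq:match}
q_{\vt'}(0)=\widehat q_0\quad\Longrightarrow\quad\mathcal D(\vt')\le d(\widehat q_m,q_{\vt'}(m))+\widehat q_0^{\,1+\alpha}m^{-\alpha+5\delta}.
\end{equation}

\medskip\noindent\textit{Step 3: The upper bound.}
Suppose that $\mathcal G$ occurs and $m^{-\delta}\le\widehat q_m/q_m\le m^\delta$. By Chernoff's inequality, this fails with probability at most
\[
\exp\{-N(1-m^{-\delta}-\delta Lm^{-\delta})\}+e^{-Nm^\delta}+o(e^{-2N})=e^{-(1+o(1))N}.
\]
Consider the rectangle $[3\beta_0/2,\beta_0/2]\times[0.9\eta_0,1.1\eta_0]$. By \eqref{eq:cells}, $q_\vt(0)-\widehat q_0$ has opposite signs on the two sides where $\eta$ is fixed. Likewise, $q_\vt(m)/q_\vt(0)-\widehat q_m/\widehat q_0$ has opposite signs on the other two sides. By the Poincar\'e--Miranda theorem, these two continuous functions have a common zero $\vt'$. Since $(1+\alpha)\gamma<\alpha$ and $\delta$ is small, \eqref{eq:match} gives $\mathcal D(\vt')=o(\widehat q_m^{\,1+\alpha})$, and also $\widehat q_m\le\widehat q_0$.

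Let $\vt$ be any point with $\mathcal D(\vt)\le\mathcal D(\vt')$. By \eqref{eq:breg}, $q_\vt(s)/\widehat q_s\in[1/2,2]$ for $s=0,m$. Suppose that $\beta\ge\beta_0+\epsilon$. Comparison with $(\beta_0+\epsilon,\eta_0)$, using Step 1, gives
\[
q_\vt(0)\le q_0m^{-\epsilon/\eta_0+o(1)}\ \text{ if }\eta\le\eta_0,\qquad q_\vt(m)\ge q_mm^{\epsilon/\eta_0+o(1)}\ \text{ if }\eta\ge\eta_0 .
\]
Both are impossible when $\delta<\epsilon/\eta_0$. The case $\beta\le\beta_0-\epsilon$ is the same with the two cells interchanged. So $|\beta-\beta_0|<\epsilon$ on this sublevel set. The set is compact, since $q_\vt(0)\to1/2$ as $\eta\to\infty$ with $\beta$ bounded. Hence a minimizer exists and $\mathcal F_\epsilon$ does not occur.

\medskip\noindent\textit{Step 4: The lower bound.}
The event $\mathcal G\cap\{\widehat q_m=0\}$ has probability at least $(1-q_m)^n-o(e^{-2N})=e^{-(1+o(1))N}$. We show that it implies $\mathcal F_\epsilon$. Fix $\beta'\in(-\beta^*,\beta_0-\epsilon)$ and put $\gamma'=2|\beta'|/\eta_0$, so that
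\[
\gamma+2\epsilon/\eta_0<\gamma'<\alpha/(1+\alpha).
\]
By \eqref{eq:cells} and continuity, there is $\eta'=\eta_0+o(1)$ such that $\vt'=(\beta',\eta')$ satisfies $q_{\vt'}(0)=\widehat q_0$. As $d(0,b)=b^{1+\alpha}$, \eqref{eq:match} gives, for small $\delta$,
\[
\mathcal D(\vt')\le\widehat q_0^{\,1+\alpha}m^{-(1+\alpha)\gamma'+o(1)}.
\]
Suppose that $|\beta-\beta_0|\le\epsilon$ and $\mathcal D(\vt)\le\mathcal D(\vt')$. Then $q_\vt(0)/\widehat q_0\in[1/2,2]$, so $\eta=\eta_0+o(1)$ by Step 1. But then \eqref{eq:cells} gives
\[
\mathcal D(\vt)\ge q_\vt(m)^{1+\alpha}\ge\widehat q_0^{\,1+\alpha}m^{-(1+\alpha)(\gamma+2\epsilon/\eta_0)+o(1)}>\mathcal D(\vt'),
\]
a contradiction. Thus no point with $|\beta-\beta_0|\le\epsilon$ is a minimizer. \hfill$\square$

\section{Conclusions}

Under A.1--A.2, the MDPDE in the logistic random-intercept model is exponentially consistent for each sufficiently large fixed $m$. For fixed $\alpha\in(0,1]$, however, its error exponent decays faster than every power of $m$, whereas that of the MLE does not. The similarity between the two estimators that \citet{btg} reported for $m=6$ therefore does not extend to large clusters. Their theorems are conditional and are not contradicted. Our results show that, in this example, no argument can give an exponent of order $n/m$, or $n/m^D$ for any $D$. A tail bound $2e^{-cn}$ that is uniform in $m$ requires $\alpha=O(1/m)$, the order that \citet{saraceno} proposed for linear models on different grounds.

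We have not shown that $\alpha=O(1/m)$ suffices for such a uniform bound. Random slopes, unbounded covariates, and the exact constant outside the range of Theorem \ref{thm:exact} are also not covered. Finally, the lower bounds come from applying the divergence to a whole cluster, so they do not apply to componentwise constructions such as that of \citet{gab}.

\appendix

\section{Proof of Lemma \ref{lem:basic}}

(i) Form $k(\y)$ disjoint pairs, each consisting of a one and a zero. By log-concavity of $F$, each pair contributes a factor of at most $F(R+u)F(R-u)\le F(R)^2<1$.

(ii) Let $t=\log(m/K)-R-\log16$. The bound is trivial if $t\le0$. If $|u|\le t$, then both $S(\y)$ and $m-S(\y)$ have conditional mean at least $me^{-R-t}/2=8K$. By Chernoff's inequality, each is at most $K$ with probability at most $e^{-K}$. Finally, $\Pr(|u|>t)\le2e^{-t^2/(2\eta)}$.

(iii) The conditional density of $u$ has the form $e^{-V(u)}$ with $V''\ge1/\eta$, and $V'(u_*)=0$ is the stated equation. Integration by parts gives
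\[
1=\E[(u-u_*)V'(u)\mid\y]\ge\E[(u-u_*)^2\mid\y]/\eta .
\]
If $u_*<0$, then $k(\y)\le S(\y)<\sum_jF(a_j+u_*)\le me^{R+u_*}$, which gives the bound on $|u_*|$. The case $u_*>0$ is symmetric.

(iv) For $u\le-L$ we have $f_\vt(\zero\mid u)\ge\exp(-e^R)$, which proves the first claim. Let $1\le s=S(\y)\le L^3$. Since $f_\vt(\y\mid u)\le e^{s(R+u)}f_\vt(\zero\mid u)$, the region $e^u\le L^5/m$ contributes at most $(e^RL^5/m)^sf_\vt(\zero)$ to $f_\vt(\y)$. Elsewhere the expected number of ones is at least $cL^5$, so the contribution is at most $e^{-cL^5}\le m^{-s}f_\vt(\zero)$. This proves the second claim. There are at most $m^s$ vectors with $s$ ones, so
\[
\sum_{1\le S(\y)\le L^3}f_\vt(\y)^{1+\alpha}\le f_\vt(\zero)^{1+\alpha}\sum_{s\ge1}(L^{12}m^{-\alpha})^s=m^{-\alpha+o(1)}f_\vt(\zero)^{1+\alpha}.
\]
The vectors near $\one$ are treated by symmetry. By (i), those with $k(\y)>L^3$ contribute at most $e^{-c\alpha L^3}$, which is negligible by the first claim. \hfill$\square$

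\section{Proof of Lemma \ref{lem:ident}}

We use a quantitative form of the classical sign-change argument for Tchebycheff systems \citep{karlin}. Suppose that all the log-differences are at most $\delta=m^{-16}$ in absolute value. Put $a_{0j}=\x_j^T\bb_0$ and $b=a_1-a_{01}$. The patterns with a single one, in positions $j$ and $1$, have probability ratio $e^{a_j-a_1}$. Hence $|a_j-a_{0j}-b|\le2\delta$ for all $j\le l$. Replacing each $a_j$ by $a_{0j}+b$ thus changes every log-probability by at most $2m\delta$.

Let $\nu$ be the law of $u$ under $\vt_0$ given $y_1=\dots=y_l=0$, and put
\[
P(u)=\log\frac{\phi_\eta(u-b)}{\phi_{\eta_0}(u)}=\frac{\eta-\eta_0}{2\eta\eta_0}u^2+\frac b\eta u+\text{constant}.
\]
At least one of the two displayed coefficients has absolute value $c$ or more. The patterns with $r=0,1,2$ ones give
\begin{equation}\label{eq:mom}
\Big|\int e^{ru}(e^{P(u)}-1)\,d\nu\Big|\le6m\delta\int e^{ru}\,d\nu\le Cm\delta,
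\end{equation}
where the last step holds because $\nu$ is stochastically smaller than $\mathcal N(0,\eta_0)$. Define
\[
Q(u)=\prod_i\frac{e^u-e^{u_i}}{1+e^{u_i}},
\]
where the product runs over the at most two points $u_i$ at which $P$ changes sign. Then $Q\,(e^P-1)$ has constant sign. Also, $Q$ is a linear combination of $1$, $e^u$ and $e^{2u}$ whose coefficients have absolute sum at most one. By \eqref{eq:mom},
\begin{equation}\label{eq:contra}
\int|Q|\,|e^P-1|\,d\nu\le Cm^{-15}.
\end{equation}

We now bound this integral from below. By Lemma \ref{lem:basic}(iv), $\nu(|u|>2L)\le C\Pr(|u|>2L)/\Pr(u\le-L)\to0$. On $|u|\le2L+1$, the logarithmic derivative of the density of $\nu$ is at most $2m$ in absolute value. The density is therefore at most $Cm$ on $|u|\le2L$. So, with $\nu$-probability at least $1/2$, we have $|u|\le2L$ and $u$ is at distance at least $m^{-2}$ from every real or complex root of $P$.

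For such $u$, each factor of $Q$ has absolute value at least $m^{-4}/4$, so $|Q(u)|\ge cm^{-8}$. Write $P(u)=A\prod_\zeta(u-\zeta)/(1+|\zeta|)$ over the roots $\zeta$ of $P$. The coefficients of the product have absolute sum at most one, so $|A|\ge c$. Considering $|\zeta|\le4L$ and $|\zeta|>4L$ separately shows that each factor has modulus at least $m^{-3}$. Hence $|e^{P(u)}-1|\ge\frac12\min(|P(u)|,1)\ge cm^{-6}$. The integral in \eqref{eq:contra} is thus at least $cm^{-14}$, a contradiction for large $m$. \hfill$\square$

\end{document}
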